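# The maximum sampling interval attainable from noisy data and the fastest unstable pole consistent with them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the maximum sampling interval can be made by a static gain that must stabilize every linear system consistent with noisy data. The noise obeys an energy bound, and the consistent systems form a nondegenerate ellipsoid. Let $1+\omega\in(1,2]$ be the largest real pole in this ellipsoid shrunk by one half, and let $\nu$ be a signal-to-noise ratio. No gain tolerates intervals beyond order $(\log\nu)/\omega$, even under periodic sampling. Conversely, one linear matrix inequality yields a gain that tolerates arbitrarily varying intervals up to order $1/(\omega\log\nu)$. This lower bound needs a margin in quadratic stabilizability, a resolvent condition that excludes fast oscillations, limited correlation between states and inputs in the data, and an uncertainty of order at most $\omega$. The constants depend on these conditions but not on the numbers of states and inputs. Neither logarithm can be removed.

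## I. Introduction

In a networked control loop, packet losses and scheduling make the sampling instants irregular. The maximum sampling interval (MSI) is the longest gap that the loop survives when gaps vary arbitrarily. Many sufficient conditions for bounding it are surveyed in [2].

Wildhagen, Berberich, Hertneck and Allgöwer [1] showed how to certify and enlarge the MSI directly from noisy data. They gave a robust input/output approach, in the tradition of [3], and a switched systems approach. A continuous-time version appears in [4], sharper multipliers in [5], and a study of the trade-off between data and control frequency in [6]. These methods return certified intervals. They do not determine how large the best attainable interval is, or how far a certificate falls short of it.

This article bounds the best attainable interval from both sides. We use the model of [1]: constant unknown matrices, a zero-order hold and a static gain. The contributions are as follows.

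1. We give a linear matrix inequality (LMI) for controller design whose size does not depend on the sampling interval. For an energy bound on the noise, it is feasible whenever the input/output test of [1] holds for some gain and multiplier.
2. We prove that this LMI is feasible up to the time constant of the fastest real pole in an inflated consistent set, divided by a constant times the logarithm of a signal-to-noise ratio. This requires a stabilizability margin and a resolvent condition at that time scale (Assumptions 5 and 6).
3. We prove an upper bound for all gains, which does not presuppose a Lyapunov function. Under the conditions in the abstract, the two bounds differ by a factor of order $\log^2\nu$.
4. Under Assumptions 5 and 6, and with inflated noise, we compare the LMI with the switched systems approach in its ideal form. We also show that aperiodic sampling can be more restrictive than periodic sampling by a logarithmic factor.

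For known plants, unstable poles limit the gain margin [7], the delay margin [8] and the tolerable loss probability [9]. Our upper bound adapts the conformal mapping argument of [7]. If the actuator can run a model between samples, then $\mathcal H_\infty$ performance depends only on the longest gap [10], [11]. Proposition 12 shows that with a zero-order hold, irregularity has a cost of its own. To our knowledge, the lower bound, which is the main result, is new.

Section II states the problem and Section III presents the design. Section IV contains the bounds, Section V examines their sharpness, and Section VI concludes. The central lemma is proved in the Appendix.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $|v|_P^2=v^\top Pv$. The pair $(x,u)$ denotes a stacked vector.

## II. Setup and Problem Statement

### A. System under aperiodic sampling

The plant $x(t+1)=A_{\rm tr}x(t)+B_{\rm tr}u(t)$ has $n$ states, $m$ inputs and unknown matrices. The input is $u(t)=Kx(t_k)$ for $t_k\le t<t_{k+1}$, where $t_0=0$ and $h_k=t_{k+1}-t_k\in\{1,\dots,\bar h\}$. For a candidate pair $(\tilde A,\tilde B)$, the closed loop is

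$$x(t_{k+1})=M_{h_k}x(t_k),\qquad M_h=\tilde A^h+\sum_{i<h}\tilde A^i\tilde BK. \tag{1}$$

### B. Available data

The columns of $X,U,X^+$ are measured transitions, not necessarily from one trajectory. They satisfy $X^+=A_{\rm tr}X+B_{\rm tr}U+D$, where $DD^\top\preceq R$ for a known $R$. Let $Z=[X^\top\ U^\top]^\top$, let $[A\ B]=X^+Z^\dagger$ be the least-squares model, and let $\hat D=X^+-[A\ B]Z$ be its residual.

**Assumption 1.** $Z$ has full row rank and $R\succ\hat D\hat D^\top$.

We choose state and input coordinates with $XX^\top=I$ and $UU^\top=I$. Put

$$W=(ZZ^\top)^{-1/2},\qquad E=(R-\hat D\hat D^\top)^{1/2},\qquad \sigma=\lambda_{\min}(E),$$

$$\Sigma_\alpha=\{[A\ B]+\alpha E\Delta W:\ \Delta\text{ real},\ \|\Delta\|\le1\}.$$

Since $\hat DZ^\top=0$, the set of systems consistent with the data is $\Sigma_1$. The normalization gives $\|W^{-1}\|\le\sqrt2$. It also shows that $[\Delta_x\ 0]$ and $[0\ \Delta_u]$ have the form $\Delta W$ with $\|\Delta\|\le1$ whenever $\Delta_x,\Delta_u$ are contractions. Every such ellipsoid with $W=I$ arises from data, namely $Z=I$, $X^+=[A\ B]$, $R=E^2$.

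Two quantities describe the growth that the data cannot exclude:

$$\omega_\alpha=\max\big(\{0\}\cup\{\mu-1:\ \mu\text{ is a real eigenvalue of }\tilde A,\ [\tilde A\ \tilde B]\in\Sigma_\alpha\}\big),$$

$$\gamma(s)=\|((1+s)I-A)^{-1}E\|.$$

**Lemma 2.** Let $p\ne0$ and $\mu$ be real, with $|(\mu I-A^\top)p|\le\alpha|Ep|$. Then $p^\top\tilde A=\mu p^\top$ for some $\tilde A$ with $[\tilde A\ B]\in\Sigma_\alpha$. In particular, $\gamma(s)<1/\alpha$ for all $s>\omega_\alpha$.

*Proof.* Take $\tilde A=A+E(Ep)\,p^\top(\mu I-A)/|Ep|^2$. If $\gamma(s)\ge1/\alpha$, then a suitable $p$ exists for $\mu=1+s$. ∎

### C. Problem statement

Let $h_{\rm MSI}$ be the supremum of all $\bar h$ for which some $K$ makes (1) asymptotically stable for every system in $\Sigma_1$ and every admissible sequence $(h_k)$. Let $h_{\rm per}$ be the supremum of all $h$ for which some $K$ does so for the constant sequence $h_k=h$. Clearly $h_{\rm MSI}\le h_{\rm per}$.

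**Problem 1.** Determine the order of magnitude of $h_{\rm MSI}$ from the data, and find a convex design that approaches it.

We call $\Sigma_\alpha$ *quadratically stabilizable at period $h$* if some $K$ and $P\succ0$ satisfy $M_h^\top PM_h\prec P$ for all systems in $\Sigma_\alpha$. For $h=1$, this is the informativity notion characterized by an LMI in [12].

## III. Robust Input/Output Approach with a Virtual Input

### A. Main idea

The input/output approach compares the held input with $Kx(t)$. This couples the gain to the multiplier, and [1, Corollary 14] restores convexity by tying the multiplier to the Lyapunov matrix.

We compare the held input with a free signal $\hat u$ instead. It is reset at each sampling instant and exists only in the analysis. As in impulsive formulations such as [13], the Lyapunov matrix acts on both state and input.

### B. Data-driven controller design

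Let $g^2=\bar h(\bar h-1)/2$. We seek matrices $S\succ0$ of size $n+m$ and $Y\succ0$ of size $m$ such that

$$|(f,q+r)|_S^2-|(p,q)|_S^2+g^2|r|_Y^2-|q|_Y^2+|p|_R^2-|X^\top f+U^\top r-X^{+\top}p|^2<0 \tag{2}$$

for all $p,f\in\mathbb R^n$ and $q,r\in\mathbb R^m$, not all zero. This is an LMI of size $2(n+m)$. If $\zeta$ is defined by

$$W\zeta=(\zeta_x,\zeta_u):=(f-A^\top p,\ r-B^\top p), \tag{3}$$

then the last two terms of (2) add up to $|Ep|^2-|\zeta|^2$.

**Theorem 3.** Suppose Assumption 1 and (2) hold. Then $K=S_{21}S_{11}^{-1}$ makes (1) exponentially stable for all systems in $\Sigma_1$ and all sequences with $h_k\le\bar h$.

*Proof.* Every system in $\Sigma_1$ has the form $x^+=Ax+Bu+Ew$ with $|w|\le|z|$, where $z=W(x,u)$. Put $\xi=(x,\hat u)$, $e=u-\hat u$ and $\hat u^+=\hat u+v$. Let $V(\xi)=|\xi|^2_{S^{-1}}$. We claim that for some $\eta\in(0,1)$,

$$\min_v\big(V(\xi^+)+|z|^2+|v|^2_{Y^{-1}}\big)\le(1-\eta)\big(V(\xi)+|w|^2+g^{-2}|e|^2_{Y^{-1}}\big). \tag{4}$$

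For $\bar h=1$ we will have $e=0$, and the last term is omitted.

By duality for minimum-norm problems, the square root of the left side is the maximum of

$$(p,q)^\top\xi^++\zeta^\top z-q^\top v=(f,q+r)^\top\xi+(Ep)^\top w+r^\top e$$

over $|(p,q)|_S^2+|\zeta|^2+|q|_Y^2\le1$, with $f,r$ given by (3). On this set, (2) gives $|(f,q+r)|_S^2+|Ep|^2+g^2|r|_Y^2\le1-\eta$. The Cauchy–Schwarz inequality now yields (4).

Choose the minimizing $v$ at each step, and reset $\hat u(t_k)=Kx(t_k)$. The reset minimizes $V$ over $\hat u$, with value $V_0(x)=|x|^2_{S_{11}^{-1}}$. Within an interval, $e(t)=-\sum_{i=t_k}^{t-1}v(i)$. Hence $\sum|e|^2_{Y^{-1}}\le g^2\sum|v|^2_{Y^{-1}}$ on that interval, by Cauchy–Schwarz, as in [1, Lemma 6]. Summing (4) gives $V_0(x(t_{k+1}))\le(1-\eta)V_0(x(t_k))$. ∎

**Remark 4.** Suppose the test [1, Theorem 11] holds with the quadratic noise multiplier, scaled to one, for some $K,\mathcal S,\mathcal X_{\rm inv}$. Put

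$$S=\begin{bmatrix}I\\K\end{bmatrix}\mathcal S\begin{bmatrix}I\\K\end{bmatrix}^\top,\qquad Y=g^{-2}K\mathcal X_{\rm inv}K^\top .$$

The left side of (2) is then the quadratic form of that test, evaluated at $(p+K^\top q,\,K^\top q,\,f,\,r)$. It is negative unless $p,f,r$ and $K^\top q$ vanish. Adding a small multiple of $I$ to $Y$, and then to $S$, makes (2) feasible. Thus the LMI (2) covers the nonconvex search over all gains and multipliers in that test.

We write $h_{\rm LMI}$ for the supremum of all $\bar h$ for which (2) is feasible, and set it to zero if there is none.

## IV. Bounds on the Maximum Sampling Interval

### A. Lower bound

A gain that stabilizes $\Sigma_1$ at period one may be very aggressive and tolerate no dropout. We show that another gain then exists whose tolerance depends only on open-loop time scales. Two assumptions are needed.

**Assumption 5.** For some $\kappa\ge1$ and $\Omega\in(0,1]$, we have $\|W\|\le\kappa$ and

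$$\|(\mu I-A)^{-1}\|\le\frac{\kappa}{|\mu-1|}\qquad\text{for all }\mu\in\mathbb C\text{ with }|\mu|\ge1+\Omega .$$

**Assumption 6.** $\Sigma_{1+\varepsilon}$ is quadratically stabilizable at period one for some $\varepsilon\in(0,1]$.

The bound on $W$ limits the correlation between recorded states and inputs. The resolvent bound is a truncated form of Ritt's condition [14]. It excludes growth and oscillation faster than $\Omega$, but it permits fast, well-damped modes. Two sufficient conditions are:

- If $\|A-I\|\le\Omega/2$, the bound holds with constant $2$.
- Suppose $A$ has an eigenvector basis with condition number $\kappa_0$, and each pole $\lambda$ satisfies $|1-\lambda|\le\Omega/2$ or $|1-\lambda|\le\kappa_0(1-|\lambda|)$. Then the bound holds with constant $\kappa_0(1+\kappa_0)$.

Put $\ell=\lceil\log_2(2+\Omega/\sigma)\rceil$.

**Lemma 7.** There is $c_0\in(0,1]$, depending only on $\kappa$, with the following property. If Assumptions 1, 5 and 6 hold and $s>0$ satisfies

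$$\ell\Omega/s\le c_0\varepsilon^2,\qquad\gamma(s)\le c_0\varepsilon^2, \tag{5}$$

then (2) is feasible for every $\bar h\le1/(50s)$.

The proof is in the Appendix. From now on, let $\bar\alpha=(1+\kappa)/(c_0\varepsilon^2)$.

**Theorem 8.** Suppose Assumptions 1, 5 and 6 hold and $\Omega\ge\omega_{\bar\alpha}$. Then (2) is feasible for every

$$\bar h\le\frac{c_0\varepsilon^2}{50\,\ell\,\Omega}.$$

*Proof.* Take $s=\ell\Omega/(c_0\varepsilon^2)>\Omega$. Lemma 2 gives $\gamma(s)<1/\bar\alpha$, so Lemma 7 applies. ∎

### B. Upper bound

**Theorem 9.** Suppose Assumption 1 holds and some gain stabilizes every system in $\Sigma_1$ at the constant period $h$. Then every pole $\mu$ of every system in $\Sigma_{1/2}$ satisfies

$$|\mu|^h\le1+8\big(\|B\|/\sigma+\|W\|\big).$$

*Proof.* Fix $[\tilde A\ \tilde B]\in\Sigma_{1/2}$ and a pole with $|\mu|>1$. Let $\Gamma=\sum_{i<h}\tilde A^i$ and

$$H(\lambda)=\lambda K(I-\lambda M_h)^{-1}\Gamma E .$$

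For real unit vectors $a,b$ and real $|\delta|\le1/2$, the system $[\tilde A\ \ \tilde B+\delta Eab^\top]$ lies in $\Sigma_1$. Its stability implies $1-\delta\,b^\top H(\lambda)a\ne0$ for $|\lambda|<1$.

Hence $b^\top Ha$ vanishes at zero and omits all real values of modulus at least $2$. It is therefore subordinate to the conformal map $4\lambda/(1+\lambda^2)$ of the unit disc onto that slit plane. Schwarz's lemma gives $|b^\top H(\lambda)a|\le4|\lambda|/(1-|\lambda|^2)$. Treating real and imaginary parts separately, we get $\|H(\lambda)\|\le8|\lambda|/(1-|\lambda|^2)$.

On the other hand,

$$\det(I-\lambda\tilde A^h)=\det(I-\lambda M_h)\,\det\big(I+H(\lambda)E^{-1}\tilde B\big).$$

The left side vanishes at $\lambda=\mu^{-h}$, so $\|H(\mu^{-h})\|\,\|E^{-1}\tilde B\|\ge1$. Thus $|\mu|^h-|\mu|^{-h}\le8\|E^{-1}\tilde B\|\le8(\|B\|/\sigma+\|W\|)$. ∎

We can now bound the MSI of the given data set from both sides. Define the signal-to-noise ratio

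$$\nu=2+\|W\|+(\|B\|+\Omega)/\sigma .$$

**Corollary 10.** Let $\omega=\omega_{1/2}\in(0,1]$. Suppose Assumptions 1, 5 and 6 hold with $\Omega\le\kappa\omega$, and $\|E\|\le\kappa\Omega$. Then

$$\Big\lfloor\frac{c\,\varepsilon^2}{\omega\log\nu}\Big\rfloor\le h_{\rm LMI}\le h_{\rm MSI}\le h_{\rm per}\le\frac{6\log\nu}{\omega},$$

where $c>0$ depends only on $\kappa$.

*Proof.* For $s\ge\Omega$, Assumption 5 gives $\gamma(s)\le\kappa^2\Omega/s$. So Lemma 7 applies with $s=\kappa^2\ell\Omega/(c_0\varepsilon^2)$, which proves the first inequality. The second is Theorem 3. For the last, Theorem 9 gives $(1+\omega)^h\le8\nu\le\nu^3$, since $\nu\ge3$. Finally, $\log(1+\omega)\ge\omega/2$. ∎

If $A$ has a real pole of at least one, then $\omega\ge\sigma/2$. In that case the condition on $\|E\|$ holds whenever $\Omega\ge2\omega$ and $E$ has condition number at most $\kappa$.

### C. Comparison with the switched systems approach

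A switched Lyapunov certificate as in [1, Section IV] implies quadratic stabilizability at each period it covers. This is so even if the lifted matrices are parametrized exactly. The next result limits what any such certificate can gain over (2), once the noise is inflated by the factor $\bar\alpha$.

**Theorem 11.** Suppose Assumptions 1, 5 and 6 hold, and $\Sigma_{\bar\alpha}$ is quadratically stabilizable at period $h$. Then (2) is feasible for every

$$\bar h\le\frac1{50}\min\Big\{\frac h3,\ \frac{c_0\varepsilon^2}{\ell\,\Omega}\Big\}.$$

*Proof.* Let $s=\max\{3/h,\ \ell\Omega/(c_0\varepsilon^2)\}$. By Lemma 7, it suffices to show $\bar\alpha\gamma(s)<1+\kappa$. Suppose not.

Choose $p$ with $|((1+s)I-A^\top)p|=1$ and $|Ep|=\gamma(s)$. Assumption 5 gives $|p|\le\kappa/s$, so $|(I-A^\top)p|\le1+\kappa$. By Lemma 2, $\Sigma_{\bar\alpha}$ contains two systems with input matrix $B$ and left eigenvector $p$, with eigenvalues $1$ and $\mu=1+s$.

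Let $K,P$ certify quadratic stabilizability and put $y=K^\top B^\top p$. In the norm $|\cdot|_{P^{-1}}$, both matrices $M_h^\top$ are contractions. So, in that norm,

$$|p+hy|\le|p|,\qquad\Big|\mu^hp+\frac{\mu^h-1}{s}\,y\Big|\le|p| .$$

The first inequality gives $|y|\le2|p|/h$, and the second gives $|y|\ge s|p|$. This contradicts $s\ge3/h$. ∎

For $h\le1/\Omega$ and fixed $\kappa,\varepsilon$, the loss in the interval is therefore a single logarithm.

## V. Analysis of Examples

### A. The logarithm in the lower bound

Let $J$ be the $n\times n$ lower shift matrix. Consider the data $Z=I$, $X^+=[A\ B]$, $R=\sigma^2I$ with

$$A=I+\frac{I+J}{4\tau},\qquad B=\frac{e_1}{\tau}.$$

**Proposition 12.** There is an absolute constant $C_1$ with the following property. Let $\alpha\ge2$ and $n\ge2$, let $\tau$ be a multiple of $n$, and let $\sigma=C_1^{-n}/(\alpha\tau)$. Then:

(i) $\Sigma_\alpha$ is quadratically stabilizable at every period $h\le\tau$.

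(ii) The hypotheses of Corollary 10 hold with $\kappa=4$, $\varepsilon=1$ and $\Omega=1/\tau$. Moreover, $\omega_\alpha\le\Omega$.

(iii) $h_{\rm MSI}<90\tau/n$.

For fixed $\alpha$, $\log\nu$ is of order $n$. Hence the logarithm in Theorem 8, in Theorem 11 and in the lower bound of Corollary 10 is unavoidable for every design method.

*Proof.* (i) Here $C$ denotes absolute constants. Identify $\mathbb R^n$ with polynomials in $\xi$ modulo $\xi^n$, so that $J$ is multiplication by $\xi$ and $e_1=1$. Then $A^h=1+(h/\tau)F$ and $\sum_{i<h}A^iB=(h/\tau)G$, where

$$F(\xi)=\frac\tau h\Big[\Big(1+\frac{1+\xi}{4\tau}\Big)^h-1\Big],\qquad G(\xi)=\frac{4F(\xi)}{1+\xi}.$$

We have $|F|\le1$ on the unit disc, $F(0)\ge1/4$ and $F'(0)\ge1/4$. So $G$, $1/G$ and the local inverse of $F-F(0)$ are analytic and uniformly bounded on a disc of absolute radius.

By Cauchy's estimates, the map $Q\mapsto G\cdot Q(F-F(0))$ and its inverse have norm at most $C^n$. In the coordinates given by this map, the sampled pair is $\big(I+\frac h\tau(F(0)I+J),\ \frac h\tau e_1\big)$.

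Choose a row $k$ such that the companion matrix $J+e_1k$ has characteristic polynomial $(\xi+1+F(0))^n$. Then $|k|\le C^n$. Passing from monomials to powers of $2(\xi+1+F(0))$ shows that $F(0)I+J+e_1k$ is similar to $-I+J/2$, with condition number at most $C^n$.

We thus obtain a gain with $\|K\|\le C^n$, and a Euclidean norm of condition number at most $C^n$ in which the nominal $M_h$ has norm at most $1-h/(2\tau)$. Over $\Sigma_\alpha$, the matrix $M_h$ changes by at most $Ch\alpha\sigma(1+\|K\|)$ in spectral norm. This proves (i) for large $C_1$.

(ii) This follows from (i), from $\|A-I\|\le\Omega/2$ and $\alpha\sigma\le\Omega/2$, and from the pole $1+\Omega/4$ of $A$.

(iii) Let $\delta=30\tau/n$, and suppose some gain stabilizes $(A,B)$ for all gaps up to $3\delta$. For a finite family of matrices, such stability is uniformly exponential.

Sample at $t_k=(2k+\vartheta_k)\delta$ for $k\ge1$, with independent fair bits $\vartheta_k$. Let $d_i=u(i\delta)-u(i\delta-1)$ for $i\ge2$. With $b=(A-I)^{-1}B$, the signal $y=x+bu$ obeys $y^+=Ay+b(u^+-u)$. Since $y(t)\to0$,

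$$\sum_{i\ge2}d_iA^{-i\delta}b=-y(0). \tag{6}$$

Choose $x(0)$ not parallel to $b$. Then $y(0)\ne0$, so $0<\mathbb E\|d\|_{\ell_2}^2<\infty$.

Let $d^{(k)}=\mathbb E[d\mid\vartheta_1,\dots,\vartheta_k]-\mathbb E[d\mid\vartheta_1,\dots,\vartheta_{k-1}]$. This sequence vanishes for $i<2k$ and satisfies (6) with right side zero. The matrix $A^{-\delta}$ has a single Jordan block, with eigenvalue $\beta=(1+\Omega/4)^{-\delta}$ and cyclic vector $b$. Therefore $\sum_{i\ge0}d^{(k)}_{2k+i}\lambda^i$ vanishes to order $n$ at $\beta$. It factors as

$$\Big(\frac{\lambda-\beta}{1-\beta\lambda}\Big)^n$$

times a function with the same $H^2$ norm.

Write $\beta^n=e^{-\varsigma}$. Our choice of $\delta$ gives $\varsigma\ge6$. The moduli of the first two Taylor coefficients of the displayed factor add up to

$$\beta^n+n\beta^{n-1}(1-\beta^2)\le e^{-\varsigma}+2\varsigma e^{-\varsigma/2}<2/3 .$$

Hence $(d^{(k)}_{2k})^2+(d^{(k)}_{2k+1})^2\le\frac49\|d^{(k)}\|^2_{\ell_2}$.

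Given the earlier bits, $(d_{2k},d_{2k+1})$ equals $(v_0,0)$ or $(0,v_1)$ with equal probability, for fixed numbers $v_0,v_1$. So the left side of the last inequality has mean $\frac12\mathbb E[d_{2k}^2+d_{2k+1}^2]$. Martingale differences are orthogonal, and therefore

$$\tfrac12\,\mathbb E\|d\|^2_{\ell_2}\le\tfrac49\sum_k\mathbb E\|d^{(k)}\|^2_{\ell_2}\le\tfrac49\,\mathbb E\|d\|^2_{\ell_2}.$$

This is a contradiction. ∎

### B. The logarithm in the upper bound, and the role of Assumption 5

Take the scalar model $A=1+\Omega/2$, $B=\Omega/2$, with $W=I$ and $E=\sigma\le\Omega/10$. The hypotheses of Corollary 10 hold with $\kappa=2$ and $\varepsilon=1$; the gain $-2$ verifies Assumption 6.

For $K=-1-8\sigma/\Omega$, every consistent system has $\tilde A-1+\tilde BK\in[-7\sigma,-\sigma]$. Moreover,

$$M_h=1+(\tilde A-1+\tilde BK)\sum_{i<h}\tilde A^i,\qquad 1\le\sum_{i<h}\tilde A^i\le e^{\Omega h}/\Omega .$$

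Thus $|M_h|<1$ for all $h\le\Omega^{-1}\log(\Omega/(4\sigma))$. The upper bound of Corollary 10 is attained up to a constant.

Next take $A=-1$, $B=1$, $W=I$ and small $\sigma$. Assumption 6 holds and no consistent system has a positive pole. Yet $M_2=1$ for the nominal system and every gain, so $h_{\rm MSI}=1$. Some restriction on fast oscillations is therefore needed.

### C. Dependence on the noise level

For a fixed plant with integrators, the bounds give the growth exponent of the MSI as the noise vanishes.

**Corollary 13.** Let $(A_0,B_0)$ be stabilizable. Suppose every pole equals $1$ or lies in the open unit disc, and the largest Jordan block at $1$ has size $d\ge1$. Suppose that, in fixed coordinates, the consistent set contains the ball of radius $\delta$ about $[A_0\ B_0]$ and lies in the ball of radius $C_0\delta$. Then, for small $\delta$,

$$c\,\delta^{-1/d}/\log(1/\delta)\le h_{\rm MSI}\le C\,\delta^{-1/d}\log(1/\delta),$$

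where $c,C>0$ depend on the plant and on $C_0$.

*Proof.* For the inner ball, $\gamma(s)\ge c\delta s^{-d}$ for small $s$. Lemma 2 gives $\omega_{1/2}\ge c\delta^{1/d}$, and Theorem 9 gives the upper bound.

For the lower bound, split off the stable part of $A_0$ and put the rest in Jordan form, adjusting $C_0$. Let $\Omega=N\delta^{1/d}$ with a large constant $N$. Rescale the Jordan chains by a diagonal matrix $Q\succeq I$ with $\|Q\|=(2/\Omega)^{d-1}$, so that their off-diagonal entries become $\Omega/2$.

In the coordinates $Qx$, Assumption 5 holds with $\kappa$ independent of $\delta$. The outer ball lies in the ellipsoid with $W=I$ and $E=C_0\delta Q$. Also $\gamma(s)\le C\Omega/s$ for $s\ge\Omega$.

The Appendix uses Assumption 6 only through the existence of functions $T_x,T_u$ satisfying (7). Let $T^0_x,T^0_u$ be the state and input responses to the disturbance $C_0\delta w$ under a fixed stabilizing gain. With $\Lambda=\big((1-\lambda)/(1+\Omega-\lambda)\big)^d$, put

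$$T_x=Q\big[(1-\Lambda)T_x^0+C_0\delta\,\Lambda\,\lambda(I-\lambda A_0)^{-1}\big],\qquad T_u=(1-\Lambda)T_u^0 .$$

These functions have no poles in the closed unit disc and satisfy the identity in (7). Since $|\Lambda|\le\min\{1,|1-\lambda|/\Omega\}^d$, their norms are at most $C\delta\Omega^{-d}=CN^{-d}$. So (7) holds with $\varepsilon=1$ for large $N$. Lemma 7 now applies with $s$ of order $\Omega\log(1/\delta)$. ∎

The plant in the numerical study of [1] has $d=1$. Its attainable MSI is therefore unbounded as the noise vanishes. The two designs in [1] reach $62$ and $24$ for exact data.

## VI. Summary and Outlook

Under the conditions of Corollary 10, the MSI attainable from noisy data equals the time constant of the fastest real pole in the half-size consistent set, up to one logarithm in each direction. Both logarithms occur. One LMI attains the lower bound, with constants independent of the system dimensions.

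The results give orders of magnitude, not exact values. The constants have not been optimized, and the design has not been tested numerically. Theorems 8 and 11 refer to an inflated consistent set. Matching bounds for plants with fast, lightly damped modes remain open, as do matching bounds for pointwise noise descriptions.

## Appendix: Proof of Lemma 7

We assume that (2) is infeasible and represent the dual certificate by a contraction that plays the role of a delay. A high-pass filter of order $\ell$ then shows that the certificate varies too slowly to obstruct stabilization.

We may assume $s\le1$, since otherwise there is nothing to prove. We take $c_0\le1/(2\kappa)$, so that $s\ge2\kappa\ell\Omega$. The symbol $\lesssim$ hides constants that depend only on $\kappa$, and not on $c_0$.

Two standard facts are used.

First, quadratic stability under one norm-bounded block implies the small-gain condition [15]. So the closed-loop responses under the gain from Assumption 6 are real rational functions $T_x,T_u$, without poles in $|\lambda|\le1$, such that

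$$(I-\lambda A)T_x=\lambda(BT_u+E),\qquad\sup_{|\lambda|=1}\Big\|W\begin{bmatrix}T_x\\T_u\end{bmatrix}\Big\|\le\frac1{1+\varepsilon}. \tag{7}$$

Second, let $\mathcal T$ be a contraction on a Hilbert space, and let $M$ be a rational matrix function without poles in $|\lambda|\le1$. Then $\|M(\mathcal T)\|\le\sup_{|\lambda|=1}\|M(\lambda)\|$. This is von Neumann's inequality for matrix functions [16]. We abbreviate $M(\mathcal T)$ by $M$ and its adjoint by $M^*$. Scalar functions commute with matrix functions. All pointwise bounds below are for $|\lambda|=1$.

*Step 1: The certificate.* If (2) is infeasible, a hyperplane separates the attainable quadratic forms from the negative definite ones. Its normal is a nonzero positive semidefinite matrix. Regard it as the Gram matrix of the components of $p,f\in\mathcal H^n$ and $q,r\in\mathcal H^m$, where $\mathcal H$ is a finite-dimensional real Hilbert space.

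Put $\tilde q=q+r$ and $w=Ep$, and define $\zeta$ by (3). Since $S\succ0$ and $Y\succ0$ are arbitrary,

$$\operatorname{Gram}(f,\tilde q)\succeq\operatorname{Gram}(p,q),\qquad g^2\operatorname{Gram}(r)\succeq\operatorname{Gram}(q),\qquad\|\zeta\|\le\|w\|. \tag{8}$$

If $w=0$, then $p,\zeta,f,r,q$ vanish in turn, which is impossible. So we normalize $\|w\|=1$. Then $\|p\|\le1/\sigma$ and $\|(\zeta_x,\zeta_u)\|\le\kappa$.

By the first relation in (8), there is a contraction $\mathcal T$ on $\mathcal H$ with

$$p=\mathcal T^*f,\qquad q=\mathcal T^*\tilde q .$$

Let $x=T_xw$, $u=T_uw$ and $z=W(x,u)$. By (7), $x=\mathcal T(Ax+Bu+Ew)$, so $\langle x,f\rangle=\langle Ax+Bu+Ew,p\rangle$. Together with (3), this gives $\langle z,\zeta\rangle=\langle u,r\rangle+1$. Since $\|z\|\le1/(1+\varepsilon)$,

$$|\langle u,r\rangle|\ge\varepsilon/2. \tag{9}$$

The remaining steps contradict (9).

*Step 2: Filters and resolvents.* For $a>0$, put $\psi_a(\lambda)=(1-\lambda)/(1+a-\lambda)$. Since $|1+a-\lambda|\ge\max\{a,|1-\lambda|\}$,

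$$|\psi_a|\le\min\{1,|1-\lambda|/a\},\qquad|1-\psi_a|\le\min\{1,a/|1-\lambda|\}.$$

Define

$$\psi=\psi_s,\qquad\chi=1-\psi=\frac s{1+s-\lambda},\qquad\varphi=(\psi_{2\kappa\Omega})^\ell,\qquad\theta=1-\psi^2\varphi .$$

Then $|1-\varphi|\le\min\{2,\ 2\kappa\ell\Omega/|1-\lambda|\}$. It follows that $|1+s-\lambda|\,|1-\varphi|\le3s$, that is, $|1-\varphi|\le3|\chi|$. Hence

$$|\theta|\le5|\chi|,\qquad|\psi(1-\varphi)|\le2\kappa\ell\Omega/s. \tag{10}$$

For $a\ge\Omega$, let $R_a(\lambda)=((1+a)I-\lambda A)^{-1}$. Assumption 5 gives $\|R_a(\lambda)\|\le\kappa/|1+a-\lambda|$ on the closed unit disc. Cauchy's estimate for $R_1$ gives $\|A\|\le4\kappa$. We have the identities

$$R_\Omega=[I+(s-\Omega)R_\Omega]R_s,$$

$$R_s(\lambda)=[\lambda^{-1}I+(1+s)(1-\lambda^{-1})R_s(\lambda)]R_s(1),$$

$$R_s(1)=[\lambda I+(1+s)(1-\lambda)R_s(1)]R_s(\lambda).$$

They imply, for every $v\in\mathbb C^n$,

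$$|\psi|\,|R_\Omega v|\lesssim|R_sv|\lesssim|R_s(1)v|,\qquad|\chi|\,|R_s(1)v|\lesssim|R_sv|. \tag{11}$$

Put

$$G_a=\begin{bmatrix}\lambda R_aB\\I\end{bmatrix},\qquad L=\big(G_s(1)^\top G_s(1)\big)^{1/2}.$$

By (11), for every $v\in\mathbb C^m$,

$$|\psi|\,|G_\Omega v|\lesssim|G_sv|\lesssim|Lv|,\qquad|\chi|\,|Lv|\lesssim|G_sv|. \tag{12}$$

Finally, (7) gives $\lambda R_sBT_u=T_x-sR_sT_x-\lambda R_sE$. Here $\|T_x\|,\|T_u\|\le\sqrt2$, and $\|R_sE\|\lesssim\gamma(s)\le1$. Therefore

$$\|G_sT_u\|\lesssim1. \tag{13}$$

*Step 3: Removing the slow modes.* Let $y=\Omega f+\zeta_x$. From $f=A^\top\mathcal T^*f+\zeta_x$ we obtain

$$f=R_\Omega^*y,\qquad y=\Omega R_\Omega^*y+\zeta_x .$$

Since $\|\psi_{2\kappa\Omega}\,\Omega R_\Omega\|\le1/2$, the vectors $y_j=(\psi_{2\kappa\Omega}^*)^jy$ satisfy $\|y_j\|\le\frac12\|y_{j-1}\|+\kappa$. Also $\|y\|\le4\kappa\Omega/\sigma+2\kappa$. The choice of $\ell$ therefore gives $\|\varphi^*y\|\lesssim1$. This is the only place where the logarithm enters.

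Put $\rho=\varphi^*(y,\zeta_u)$. Since $r=B^\top p+\zeta_u$ and $w=Ep$,

$$\|\rho\|\lesssim1,\qquad\varphi^*r=G_\Omega^*\rho,\qquad w=(\lambda R_\Omega E)^*y. \tag{14}$$

*Step 4: Using the bound on the sampling interval.* We have $r=(I-\mathcal T^*)\tilde q$, $1-\lambda=s\psi/\chi$ and $1=\theta^2+(1+\theta)\psi^2\varphi$. With (14), these give

$$r=s\,(\psi\theta^2/\chi)^*\tilde q+\big((1+\theta)\psi^2G_\Omega\big)^*\rho. \tag{15}$$

Note that $1/\chi$ is a polynomial. By (10) and (12),

$$\|L^{-1}r\|\le25s\|L^{-1}\tilde q\|+C_\kappa$$

with $C_\kappa$ depending only on $\kappa$. The second relation in (8) gives

$$\|L^{-1}\tilde q\|\le(1+g)\|L^{-1}r\|\le\bar h\,\|L^{-1}r\|.$$

As $\bar h\le1/(50s)$, we conclude that $s\|L^{-1}\tilde q\|\lesssim1$.

Now pair (15) with $u=T_uw$:

$$\langle u,r\rangle=\big\langle(\theta^2/\chi)LT_u\,\psi w,\ sL^{-1}\tilde q\big\rangle+\big\langle(1+\theta)\psi G_\Omega T_u\,\psi w,\ \rho\big\rangle .$$

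By (10), (12) and (13), both matrix functions acting on $\psi w$ have norm $\lesssim1$. Hence

$$|\langle u,r\rangle|\lesssim\|\psi w\|. \tag{16}$$

*Step 5: The disturbance varies slowly.* By (14),

$$\psi^*w=(\lambda\psi R_\Omega E)^*\varphi^*y+(\psi(1-\varphi))^*w .$$

So (10), (11) and (5) give

$$\|\psi^*w\|\lesssim\gamma(s)+\ell\Omega/s\le2c_0\varepsilon^2 .$$

Since $|1-\psi|\le1$, we have $\|w-\psi w\|\le\|w\|$. Expanding the square gives $\|\psi w\|^2\le2\langle w,\psi w\rangle\le2\|\psi^*w\|$.

With (16), it follows that $|\langle u,r\rangle|\lesssim\sqrt{c_0}\,\varepsilon$. This contradicts (9) once $c_0$ is small enough in terms of $\kappa$. ∎
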